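# Least Favorable Priors and Quasi-Analyticity: The Exact Smoothness Threshold for a Small Support

Claude

*Autonomous unpublished manuscript*

***Abstract*—A prior on a compact set is least favorable if it maximizes the minimum mean square error. Dytso, Bustin, Poor and Shamai showed that its support is nowhere dense and Lebesgue null when the risk function is analytic and non-constant. This paper determines which bounds on the derivatives of the channel force that conclusion, and gives it a quantitative form.**

**Suppose that the channel is defined for all inputs in $\mathbb R^n$ and that its $k$-th directional derivatives have $L^1$ norm at most $\mu_1\cdots\mu_k$, where $0<\mu_1\le\mu_2\le\cdots$. Let $D(t)$ be the supremum of the integers $N$ with $\sum_{k\le N}1/\mu_k\le t$. The first part shows that, for any compact input set in a ball of radius $R\ge1/\mu_1$, every line contains at most $D(35R)$ support points. The $(n-1)$-dimensional Hausdorff measure of the support is at most a dimensional constant times $R^{n-1}D(35R)$.**

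**The second part constructs additive noises in the same class for which the unique least favorable prior has at least $D(c_0R/n)$ collinear support points, where $c_0>0$ is absolute. The two parts show that supports are null throughout the class if and only if $\sum_k1/\mu_k=\infty$. When the series converges, the class contains a positive entire noise density whose unique least favorable prior on a large cube has an absolutely continuous component.**

## I. Introduction

Let $\mathbf X\in\mathbb R^n$ have distribution $P$, and let $\mathbf Y$ be the output of a fixed channel with input $\mathbf X$. The *minimum mean square error* (MMSE) is

$$\mathrm{mmse}(P)=\mathbb E\big[\|\mathbf X-\mathbb E[\mathbf X|\mathbf Y]\|^2\big].\tag{1}$$

A maximizer of (1) among the distributions on a compact set $\mathsf S$ is a *least favorable prior*. Such priors produce minimax estimators, and the size of the support determines how many parameters are needed to describe them.

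The general structure theorem for these priors is due to Dytso, Bustin, Poor and Shamai [1, Proposition 2]. If the risk function is real-analytic and non-constant, the support is nowhere dense and has Lebesgue measure zero. For $n=1$ it is finite. The proof uses the identity theorem, so it neither bounds the number of points nor indicates whether analyticity is needed.

We address both questions for classes of channels defined by bounds on their derivatives. In each class we determine the worst-case number of collinear support points, up to a factor in the radius that depends only on $n$. The conclusion of [1] holds throughout a class exactly when the class is quasi-analytic.

### A. Past Work

Finiteness of the support in scalar problems with analytic risk goes back to Ghosh [2]; see also Kempthorne [3]. For Gaussian noise, small intervals and balls were treated in [4] and [5], and another proof of discreteness appears in [6]. Barletta and Dytso [7] showed that the Gaussian least favorable prior on $[-R,R]$ has $\Omega(R\sqrt{\log R})$ atoms. For finite output alphabets, [8] bounds the number of atoms of some least favorable prior in terms of the alphabet size.

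For the parallel problem of Gaussian capacity under an amplitude constraint, zero counting gives $O(R^2)$ mass points [9]. The order $R^{4/3}$ is studied in [10], [11]. Kashyap and Krishnapur [12] constructed Gaussian mixtures with $\Omega(R^2)$ modes, but their mixing distributions are not required to solve an optimization problem.

Our upper bound applies Bang's theorem on zeros of smooth functions [13]. That theorem was developed by Nazarov, Sodin and Volberg [14], and Rainer [15] used it to bound the size of zero sets in several variables. What we add there is that the risk is large on every line at a controlled distance from $\mathsf S$, which makes the count uniform.

The main new ingredient is the converse, in which the prior is chosen first and the noise is built to make it exactly least favorable. The noise is a sum of pieces at widely separated scales. Separated pieces are also used in [16], for the prior and for a different question.

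### B. Outline and Paper Contributions

1) Section II collects the optimality conditions, defines the smoothness classes, and recalls two facts about zero sets.
2) Section III proves the upper bounds:
   - Theorem 1 bounds the number of collinear support points and the Hausdorff measure of the support. It requires smoothness on a ball three times as large as the input ball, and has no non-constancy hypothesis.
   - Proposition 1 treats non-constant risk functions given only near $\mathsf S$. It weakens the analyticity in [1] to quasi-analyticity and strengthens the conclusion.
3) Section IV constructs the extremal noises (Theorem 2).
4) Section V combines these results into the two-sided bound and the exact threshold (Theorem 3).
5) Section VI concludes the paper.

### C. Notation

- $\mathcal B(R)$ is the closed ball of radius $R$ about the origin, and $\mathcal E(P)$ is the support of $P$.
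- $\mathcal H^{n-1}$ is Hausdorff measure, so $\mathcal H^0$ counts points. The volume of the unit ball of $\mathbb R^{n-1}$ is $\omega_{n-1}$, with $\omega_0=1$.
- $\partial_{\mathbf v}$ is the derivative in the direction $\mathbf v$, and $\hat\rho(k)=\int e^{-\mathrm ikx}\rho(x)\,dx$.
- $C$ denotes a positive constant whose value may change. It is absolute unless stated otherwise.

## II. The MMSE and Smooth Channels

### A. Conditions for Optimality

The channel has densities $f(\cdot|\mathbf x)$ with respect to a fixed $\sigma$-finite measure. For a prior $P$ on $\mathsf S\subset\mathcal B(R)$, let $\delta_P$ be a version of $\mathbb E[\mathbf X|\mathbf Y=\cdot\,]$ that takes all its values in $\mathcal B(R)$. Its *risk function* is

$$g_P(\mathbf x)=\int\|\mathbf x-\delta_P(\mathbf y)\|^2f(\mathbf y|\mathbf x)\,d\mathbf y .\tag{2}$$

It is defined wherever the channel is, including outside $\mathsf S$. We use the following form of the classical conditions in [1, Proposition 1].

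**Lemma 1.** (Optimality Conditions.)

1) *If $g_P\le c$ on $\mathsf S$ with equality on $\mathcal E(P)$, then $P$ is least favorable. Moreover, $\delta_P$ is a Bayes estimator for every least favorable prior.*
2) *If $P$ is least favorable and $g_P$ is continuous, then $g_P=\mathrm{mmse}(P)$ on $\mathcal E(P)$.*

*Proof:* For 1), every prior $P'$ on $\mathsf S$ satisfies $\mathrm{mmse}(P')\le\int g_P\,dP'\le c=\mathrm{mmse}(P)$. If $P'$ is least favorable, both inequalities are equalities.

For 2), let $dP_t=(1+th)\,dP$, where $|h|\le1$, $\int h\,dP=0$ and $|t|\le1/2$. Bayes' formula gives $\|\delta_{P_t}-\delta_P\|\le4R|t|$ almost surely. By the Pythagorean identity,

$$\mathrm{mmse}(P_t)=\int g_P\,dP_t-\mathbb E_{P_t}\|\delta_{P_t}(\mathbf Y)-\delta_P(\mathbf Y)\|^2=\mathrm{mmse}(P)+t\int hg_P\,dP+O(t^2).$$

Thus $\int hg_P\,dP=0$ for all such $h$, and $g_P$ is constant $P$-almost everywhere. Continuity extends this to the support. ∎

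### B. Smoothness Classes

A *weight sequence* $\mu$ is a sequence $0<\mu_1\le\mu_2\le\cdots$. Put $M_0=1$ and $M_k=\mu_1\cdots\mu_k$. Then $M_iM_j\le M_{i+j}$.

**Definition 1.** *A channel is $\mu$-smooth on an open set $\Omega$ if $\mathbf x\mapsto f(\cdot|\mathbf x)$ is a $C^\infty$ map from $\Omega$ to $L^1$ and*

$$\|\partial_{\mathbf v}^kf(\cdot|\mathbf x)\|_1\le M_k\qquad(\mathbf x\in\Omega,\ \|\mathbf v\|=1,\ k\ge1).$$

*A noise density $\varphi\in C^\infty(\mathbb R^n)$ is $\mu$-smooth if $\|\partial_{\mathbf v}^k\varphi\|_1\le M_k$ for all such $\mathbf v$ and $k$.*

If independent noise $\mathbf Z$ has a $\mu$-smooth density, the channel $\mathbf Y=\mathbf X+\mathbf Z$ is $\mu$-smooth on $\mathbb R^n$.

The following quantity is a version of the Bang degree of [14].

**Definition 2.** *For $t>0$, let*

$$D(t)=\sup\Big\{N\in\{0,1,2,\dots\}:\ \sum_{k=1}^N\frac1{\mu_k}\le t\Big\}.$$

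It is finite for all $t$ exactly when $\sum_k1/\mu_k=\infty$. This is the Denjoy–Carleman condition for quasi-analyticity.

### C. The Size of Zero Sets

The next lemma is a form of Bang's theorem [13], [14]. We include a proof in the style of Cohen [17] to fix the constants.

**Lemma 2.** *Let $U\in C^\infty[0,\ell]$ satisfy $|U^{(j)}|\le M_j$ for $j\ge0$, and suppose that it has at least $K$ zeros, counted with multiplicity. If $1\le p<K$ and $\sum_{k=p}^{K-1}1/\mu_k\ge4\ell$, then $|U(0)|\le2^{-p}$.*

*Proof:* Let $x_0$ be the smallest zero of $U$. For $1\le j<K$, let $x_j$ be the smallest zero of $U^{(j)}$ in $[x_{j-1},\ell]$. These points exist by Rolle's theorem. Put $x_K=\ell$.

Define $F_j(s)=\max_{[s,x_j]}|U^{(j)}|$, with $F_j(s)=0$ for $s>x_j$. Since $U^{(j)}(x_j)=0$ and $x_j\le x_{j+1}$ for $j<K$,

$$F_j(s-h)\le F_j(s)+hF_{j+1}(s-h)\qquad(j<K,\ 0\le h\le s).\tag{3}$$

Let $\mathsf A(r,s)$ be the assertion that $F_j(s)\le2^{j-r}M_j$ for $0\le j\le r$. Then $\mathsf A(K,\ell)$ holds.

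We claim that $\mathsf A(r,s)$ implies $\mathsf A(r-1,s-h)$ when $r\ge2$ and $h\le\min\{s,1/(4\mu_{r-1})\}$. The required bound is trivial for $j=r-1$. Downward induction on $j$ and (3) give

$$F_j(s-h)\le2^{j-r}M_j(1+4h\mu_{j+1})\le2^{j-r+1}M_j .$$

By hypothesis, the steps from $r=K$ to $r=p$ can cover the whole interval. Hence $\mathsf A(p,0)$ holds. ∎

**Lemma 3.** *Let $u$ be smooth on an open subset of $\mathbb R^n$, and let $E$ be a Borel set of zeros of $u$, each of finite order. For a basis of unit vectors $\mathbf v_1,\dots,\mathbf v_n$, put $\gamma=\min_{\|\mathbf w\|=1}\sum_i|\mathbf w\cdot\mathbf v_i|>0$. Then*

$$\gamma\,\mathcal H^{n-1}(E)\le\sum_{i=1}^n\int_{\mathbf v_i^\perp}\#\big(E\cap(\mathbf z+\mathbb R\mathbf v_i)\big)\,d\mathbf z .$$

*For an orthonormal basis, $\gamma=1$.*

*Proof:* The countably many smooth hypersurfaces $\{\partial^\alpha u=0,\ \nabla\partial^\alpha u\ne0\}$ cover $E$. Split $E$ into disjoint Borel pieces contained in them. On a hypersurface with unit normal $\mathbf w$, the projection onto $\mathbf v_i^\perp$ has Jacobian $|\mathbf w\cdot\mathbf v_i|$. Apply the area formula and sum over the pieces and over $i$. ∎

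## III. Upper Bounds on the Support

### A. Bounded Input: General Case

**Theorem 1.** (Size of the Support.) *Let $R\ge1/\mu_1$, let $\mathsf S\subset\mathcal B(R)$ be compact, and let the channel be $\mu$-smooth on an open set containing $\mathcal B(3R)$. Then every least favorable prior $P$ satisfies*

$$\#(\mathcal E(P)\cap L)\le D(35R)\quad\text{for every line }L,\tag{4a}$$

$$\mathcal H^{n-1}(\mathcal E(P))\le n\,\omega_{n-1}R^{n-1}D(35R).\tag{4b}$$

*Proof:* Put $c=\mathrm{mmse}(P)\le R^2$ and $u=g_P-c$. By Lemma 1, $u$ vanishes on $\mathcal E(P)$.

Take a line that meets $\mathcal B(R)$. Parametrize a segment of it as $\mathbf x(s)=\mathbf x_0+s\mathbf v$, $0\le s\le\ell$, where $\|\mathbf v\|=1$, $\|\mathbf x_0\|=3R$, and $\mathbf x(\ell)$ is the last point of the line in $\mathcal B(R)$. Then $\ell\le4R$. Since $\delta_P$ takes values in $\mathcal B(R)$,

$$u(\mathbf x_0)\ge(2R)^2-R^2=3R^2 .$$

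For each $\mathbf y$, the quadratic $\|\mathbf x(s)-\delta_P(\mathbf y)\|^2-c$ and its first two derivatives are bounded on the segment by $16R^2$, $8R$ and $2$. Therefore

$$\Big|\frac{d^k}{ds^k}u(\mathbf x(s))\Big|\overset{a)}{\le}16R^2M_k+8kRM_{k-1}+k(k-1)M_{k-2}\overset{b)}{\le}16R^2\,2^kM_k ,$$

where a) is Leibniz's rule, with terms of negative index omitted, and b) uses $R\mu_j\ge1$.

Thus $U(s)=u(\mathbf x(s))/(16R^2)$ satisfies the derivative bounds of Lemma 2 for the sequence $2\mu$, and $U(0)>2^{-3}$. If $U$ has at least $K\ge4$ zeros with multiplicity, the lemma with $p=3$ gives

$$\sum_{k=3}^{K-1}\frac1{\mu_k}<32R .$$

The terms $k=1,2,K$ add at most $3R$, so $K\le D(35R)$. This bound is trivial for $K\le3$, and (4a) follows.

If $D(35R)<\infty$, the same count shows that every zero of $u$ in $\mathcal B(R)$ has finite order. Lemma 3 with the coordinate directions gives (4b). ∎

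Some channels are not defined far from $\mathsf S$. For them we keep the non-constancy hypothesis of [1].

**Proposition 1.** *Let $\sum_k1/\mu_k=\infty$, and let $P$ be least favorable on a compact set $\mathsf S$. Suppose that $g_P$ is smooth and non-constant on a connected open set $\Omega\supset\mathsf S$. Suppose also that on each compact subset of $\Omega$ there is a constant $B$ with*

$$|\partial_{\mathbf v}^kg_P|\le B^{k+1}M_k\qquad(\|\mathbf v\|=1,\ k\ge0).$$

*Then $\mathcal H^{n-1}(\mathcal E(P))<\infty$. In particular, $\mathcal E(P)$ is null and nowhere dense, and it is finite if $n=1$.*

*Proof:* Let $u=g_P-\mathrm{mmse}(P)$. The set of its zeros of infinite order is closed in $\Omega$. It is also open: on any short segment ending at such a zero, Lemma 2 applies after normalization with $p$ arbitrarily large. Since $u\not\equiv0$, this set is empty.

At a point of $\mathcal E(P)$, let $d$ be the degree of the first nonzero homogeneous Taylor term of $u$. Choose a basis of unit vectors $\mathbf v_i$ at which this term is nonzero. On a small ball, none of the functions $\partial_{\mathbf v_i}^du$ vanishes. Each line parallel to some $\mathbf v_i$ therefore contains at most $d$ zeros of $u$ in that ball. Lemma 3 gives finite measure in the ball, and finitely many such balls cover $\mathcal E(P)$. ∎

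The choice $\mu_k=k$ is the case of a risk function that is real-analytic on $\Omega$.

### B. Bounded Input: Two Examples

For standard Gaussian noise, orthogonality of the Hermite polynomials gives $\|\partial_{\mathbf v}^k\varphi\|_1\le\sqrt{k!}$. We may take $\mu_k=\sqrt k$, and then $D(35R)\le342R^2$ for $R\ge1$. Hence, in every dimension and for every compact $\mathsf S\subset\mathcal B(R)$, a line contains at most $342R^2$ support points. The dimension $n-1$ in (4b) cannot be lowered, because the least favorable prior on a small ball is uniform on its boundary [5].

For a non-analytic example, take $\mu_k=k\log(k+1)$ and $Z=\sum_kV_k/\mu_k$, where the $V_k$ are independent with density $e^{-|z|}/2$. Differentiating each of the first $k$ convolution factors once shows that the density $\varphi$ of $Z$ is $\mu$-smooth. Its Fourier transform is

$$\prod_k(1+t^2/\mu_k^2)^{-1}=e^{-o(|t|)}.$$

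This transform is positive and has no exponential moment, so $\varphi$ is not analytic at $0$. By Theorem 1, every least favorable prior on a compact set is nevertheless finitely supported.

## IV. Noise Distributions That Force a Large Support

**Theorem 2.** (Converse.) *There is an absolute constant $c_0>0$ with the following property. Let $\mu$ be a weight sequence, $n\ge1$, $R>0$ and $N\in\{1,2,\dots\}\cup\{\infty\}$, with*

$$\sum_{k=1}^N\frac1{\mu_k}\le\frac{c_0R}{n}.$$

*Then there is an even, strictly positive, entire, $\mu$-smooth noise density on $\mathbb R^n$ for which the least favorable prior on $[-R/\sqrt n,R/\sqrt n]^n$ is unique. This prior is a product $P^{\otimes n}$, where:*

- *if $N<\infty$, then $P$ is finitely supported and has at least $N$ atoms;*
- *if $N=\infty$, then $P$ is the sum of two endpoint atoms and a nonzero measure with a $C^\infty$ density.*

We first work on $[-1,1]$. The idea is that certain periodic channels have explicit risk functions under the prior with equal masses at $\pm1$. We mix these channels so that the risk has many interior maxima, and move a small amount of prior mass onto those maxima. We then approximate the mixture by additive noise. A fixed point argument adjusts the mixing weights so that the optimality conditions hold exactly.

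### A. Periodic Channels

Fix $0<a<1$. The periodic channel of frequency $\kappa>0$ has output $t\in[0,2\pi)$ with density $(1+a\cos(t-\kappa x))/(2\pi)$. For a given prior $P$, write $\delta^\kappa$ and $g^\kappa$ for its Bayes estimator and risk function.

**Lemma 4.** *Let $P$ be a symmetric prior on $[-1,1]$. Put $\alpha=\int\cos\kappa x\,dP$ and $\gamma=\int x\sin\kappa x\,dP$, and suppose that $|\alpha|\le1/2$. Then*

$$g^\kappa(x)=x^2+\mathrm{const}+\lambda_1\cos\kappa x-\lambda_2\,x\sin\kappa x,\qquad|\lambda_1|+|\lambda_2-a^2\gamma|\le C|\alpha| .$$

*Proof:* By symmetry, $\delta^\kappa(t)=a\gamma\sin t/(1+a\alpha\cos t)$. Write $\langle\cdot\rangle$ for the average over $t$. Expanding the risk and dropping the terms that are odd in $t$ gives the formula, with

$$\lambda_1=a\langle(\delta^\kappa)^2\cos t\rangle,\qquad\lambda_2=2a\langle\delta^\kappa\sin t\rangle .$$

At $\alpha=0$ these expressions equal $0$ and $a^2\gamma$. Their derivatives in $\alpha$ are uniformly bounded for $|\alpha|\le1/2$. ∎

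### B. From Periodic Channels to Additive Noise

Let

$$\psi(z)=\frac2\pi\,\frac{z-\sin z}{z^3}=\frac1{2\pi}\int_{-1}^1(1-|s|)^2e^{\mathrm isz}\,ds .$$

This is an even probability density, comparable to $(1+z^2)^{-1}$ on $\mathbb R$. It is entire, with $|\psi(z)|\le e^{|\operatorname{Im}z|}$. For $T_i\ge\max\{1,2\pi/\kappa_i\}$, define

$$\varphi_i(z)=T_i^{-1}\psi(z/T_i)(1+a\cos\kappa_iz).$$

Then $\varphi_i$ is a positive probability density whose Fourier transform vanishes outside $[-\kappa_i-1,\kappa_i+1]$. Bernstein's inequality in $L^1$ [18, Ch. 11] gives

$$\|\varphi_i^{(r)}\|_1\le(\kappa_i+1)^r .\tag{5}$$

**Lemma 5.** (Separation of Scales.) *Fix $a\in(0,1)$. For $i\ge1$, fix $\kappa_i,\eta_i>0$ and $0<p_i^-\le p_i^+$, with $\sum_ip_i^+<\infty$. The $T_i$ can be chosen so that the following statements hold whenever $p_i^-\le p_i\le p_i^+$ for all $i$.*

1) *The function $\varphi_p=\sum_ip_i\varphi_i$ is entire.*
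2) *For $T_i\le y\le2T_i$ and $|x|\le1$,*

$$\left|\frac{\varphi_p(y-x)}{p_iT_i^{-1}\psi(y/T_i)\,(1+a\cos\kappa_i(y-x))}-1\right|\le\eta_i .\tag{6}$$

3) *Let $P$ be a prior on $[-1,1]$, and let $\delta_p$ be its Bayes estimator for the noise density proportional to $\varphi_p$. Then*

$$\Delta_i(x)=\int(x-\delta_p(y))^2\varphi_i(y-x)\,dy-g^{\kappa_i}(x)$$

*satisfies $|\Delta_i^{(r)}(x)|\le\eta_i(2\kappa_i+2)^r$ for all $r\ge0$ and $|x|\le1$.*

*Proof:* We first reduce 3) to the case $r=0$. Expand the squares in $\Delta_i$. The terms in $x^2$ cancel, and both estimators are bounded by $1$. By (5),

$$|\Delta_i^{(r)}|\le(6+4r)(\kappa_i+1)^r\quad\text{on }[-1,1].$$

This gives the required bound for all $r$ above some $r_0(\eta_i)$. It also confines $\Delta_i$ to a compact subset of $C^{r_0}[-1,1]$. Hence there is $\eta_i'>0$, depending only on $\eta_i$ and $\kappa_i$, such that $\sup_{[-1,1]}|\Delta_i|\le\eta_i'$ implies 3).

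Take $\ell_i\ge2$ and $0<\zeta_i\le\min\{\eta_i,1/2\}$, and consider the window

$$W_i=\{y:T_i/\ell_i\le|y|\le\ell_iT_i\}.$$

Let the $T_i$ increase, with $T_i\ge2\ell_i$ and $T_0=1$. For $y\in W_i$ and $|x|\le1$,

$$\varphi_i(y-x)\ge\frac{1-a}{C\ell_i^2T_i},\qquad\varphi_l(y-x)\le\begin{cases}C\ell_i^2T_{i-1}/T_i^2,&l<i,\\ C/T_{i+1},&l>i.\end{cases}$$

Also, $\psi((y-x)/T_i)/\psi(y/T_i)\to1$ uniformly in this range as $T_i\to\infty$.

It follows that (6) holds on all of $W_i$, with $\zeta_i$ in place of $\eta_i$, once $T_i$, $T_i/T_{i-1}$ and $T_{i+1}/T_i$ exceed a threshold. The same is true with $p_i\varphi_i$ in the numerator. The threshold depends only on $i$, $\ell_i$, $\zeta_i$ and the fixed data, so these conditions can be met recursively for all $i$.

Bayes' formula now gives $\delta_p(y)=\delta^{\kappa_i}(\kappa_iy)+O(\zeta_i)$ on $W_i$. Both $\varphi_i(y-x)$ and $T_i^{-1}\psi(y/T_i)$ have mass $O(1/\ell_i)$ outside $W_i$. Thus, with absolute implied constants,

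$$\int(x-\delta_p(y))^2\varphi_i(y-x)\,dy=\int T_i^{-1}\psi(y/T_i)\Psi(\kappa_iy)\,dy+O(\zeta_i+1/\ell_i),$$

where $\Psi(t)=(x-\delta^{\kappa_i}(t))^2(1+a\cos(t-\kappa_ix))$.

Every nonconstant Fourier mode of $\Psi$ integrates to zero, because $\hat\psi$ vanishes outside $(-1,1)$. The integral on the right is therefore $\langle\Psi\rangle=g^{\kappa_i}(x)$. Taking $\ell_i$ large and $\zeta_i$ small proves 2) and 3).

Finally, require $T_i\ge e^{i(\kappa_i+1)}$. Then $|\varphi_i(z)|\le2$ for $|\operatorname{Im}z|\le i$, so the series converges locally uniformly on $\mathbb C$. ∎

### C. A Risk Function with Many Maxima

Until the last step of the proof of Theorem 2, assume that

$$\sum_{k=1}^N1/\mu_k\le1 .\tag{7}$$

Then $\mu_k\ge1$ for all $k$, and $\mu_k\ge k$ for $k\le N$. Let $\nu=(1,1,1,1,\mu_1,\mu_2,\dots)$ and $\bar M_r=\nu_1\cdots\nu_r$. We have

$$\bar M_i\bar M_{r-i}\le\bar M_r\le M_r=\bar M_{r+4},\qquad r!\le5^r\bar M_r\quad(r\le N+4).\tag{8}$$

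The last inequality holds because $r/\nu_r\le\sum_{i\le r}1/\nu_i\le5$.

Fix a smooth function $0\le\chi_0\le1$ that equals $1$ on $[0.4,0.6]$ and is supported in $[0.35,0.65]$. Let $C_0$ bound $2\|(\chi_0F)''\|_1$ for all smooth $F$ on $(0,\infty)$ with $|F^{(r)}(x)|\le r!/x^{r+1}$, $r=0,1,2$. Set $\sigma=\min\{0.01,1/C_0\}$, an absolute constant.

We use the standard construction of a bump function [19, Sec. 1.3]. Let $\theta$ be the convolution of the uniform densities on $[-\sigma/(10\nu_i),\sigma/(10\nu_i)]$, $i\le N+4$, each taken twice. It is an even probability density supported in $[-\sigma,\sigma]$, and

$$\hat\theta\ge0,\qquad\theta\le5/\sigma,\qquad\|\theta^{(r)}\|_1\le(10/\sigma)^r\bar M_r\quad(r\le N+2).\tag{9}$$

For $j\ge0$, put

$$k_j=(j+\tfrac12)\pi,\qquad e_j(x)=\cos k_j(1-x)=(-1)^j\sin k_jx .$$

The functions $\sqrt2e_j$ form an orthonormal basis of $L^2[0,1]$, and $\sum_jk_j^{-2}=1/2$. Let

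$$I=[0.42,0.58],\qquad I'=[0.3,0.7].$$

When $N<\infty$, put $m=10N$ and call the multiples of $1/m$ *nodes*. The interval $I$ contains at least $N$ nodes.

When $N=\infty$, put

$$w_j=\inf_{r\ge0}A^r\bar M_r/k_j^r>0,$$

where $A\ge2$ will be fixed as an absolute constant in Section IV-D. In the next lemma, $C$ may depend on $A$.

**Lemma 6.** *There are $\beta\in(0,\sigma]$ and positive numbers $b_j$, $j\in\mathcal J$, with*

$$\sum_jb_j=1-\beta,\qquad\sum_jb_jk_j^r\le C^{r+1}M_r\quad(r\ge0),\tag{10}$$

*such that $u(x)=\beta-x^2+x\sum_jb_je_j(x)$ has the following properties.*

1) *$u(1)=0$, and $u(x)\ge\beta(1-x)/2$ on $[0,1]\setminus I'$.*
2) *If $N=\infty$, then $u\ge0$ on $I'$ and $u=0$ on $I$. Moreover, $\mathcal J=\{0,1,\dots\}$ and $b_j\ge w_j/(2A^4)$.*
3) *If $N<\infty$, then $u$ vanishes at the nodes in $I$, and $u(x)\ge\tau'\sin^2(\pi mx)$ on $I'$ for some $\tau'>0$. Moreover, $\mathcal J$ is finite and contains $0,\dots,3m-1$.*

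*Proof:* *Step 1: a smoothing kernel.* Define a probability vector $(v_j)_{j\ge0}$ by $v_j=2^{-j-1}$ if $N<\infty$, and by $v_j=k_j^2w_j/\sum_lk_l^2w_l$ if $N=\infty$.

In the first case, $\sum_jv_jk_j^r\le C^{r+1}r!$. In the second case, $w_0=1$, so the normalizing sum lies in $[1,A^4/2]$. Using the index $r+4$ in the definition of $w_j$ then gives $\sum_jv_jk_j^r\le A^{r+4}M_r$.

Let $\rho$ be the probability density proportional to

$$\theta(y)\sum_jv_j(1+\cos k_jy).$$

Since $0\le\hat\theta\le1$, the integral of this expression lies in $[1,2]$, and $\hat\rho(k_j)\ge v_j/4$. By (8), (9) and Leibniz's rule,

$$\|\rho^{(r)}\|_1\le\begin{cases}C^{r+1}M_r,&N=\infty,\\ C^{r+1}\bar M_r,&N<\infty,\ r\le N+2.\end{cases}\tag{11}$$

Let $\xi$ have density $\rho$, and set $\beta=\mathbb E|\xi|$. Since $\rho\le10/\sigma$, we have $\sigma/40\le\beta\le\sigma$.

*Step 2: an interval of zeros.* Define

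$$F(x)=\int_0^\infty\frac{e^{-sx}}{\mathbb E[e^{s\xi}]}\,ds\qquad(x>0).$$

The denominator is at least $1$, so $|F^{(r)}(x)|\le r!/x^{r+1}$. Also, $\mathbb E[F(x-\xi)]=1/x$ for $x>\sigma$. Consequently, $V(x)=\mathbb E[(\chi_0F)(x-\xi)]$ satisfies

$$0\le xV(x)\le1\ \text{ on }[0,1],\qquad xV(x)=1\ \text{ on }I,\qquad V=0\ \text{ off }I'.$$

Expand $\chi_0F=\sum_jd_je_j$. Two integrations by parts give $|d_j|\le C_0/k_j^2$. The expansion remains valid on $[-0.3,1.3]$, since each $e_j$ is odd about $0$ and even about $1$. On that interval we also have $1-|1-x|=\sum_j2k_j^{-2}e_j(x)$. Set

$$b_j=\hat\rho(k_j)\,(2k_j^{-2}-\beta d_j).$$

As $\beta C_0\le1$, we have $\hat\rho(k_j)\le k_j^2b_j\le3\hat\rho(k_j)$. Hence

$$b_j\ge\frac{v_j}{4k_j^2},\qquad\sum_jb_jk_j^r\le\frac32\|\rho^{(r)}\|_1\quad(r\le N+2).\tag{12}$$

Since $\mathbb E[e_j(x-\xi)]=\hat\rho(k_j)e_j(x)$, for $x\in[0,1]$ we obtain

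$$\sum_jb_je_j(x)=1-\mathbb E|1-x+\xi|-\beta V(x)=x-2\mathbb E(\xi-1+x)_+-\beta V(x).$$

At $x=1$ this gives $\sum_jb_j=1-\beta$. It also gives

$$u(x)=\beta\,(1-xV(x))-2x\,\mathbb E(\xi-1+x)_+ .$$

The last term vanishes for $x\le1-\sigma$ and is at most $\beta x$ in absolute value. Thus $u\ge0$ on $I'$, $u=0$ on $I$, $u=\beta$ on $[0,0.3]$, and $u\ge\beta(1-x)$ on $[0.7,1]$. Together with (11) and (12), this proves the lemma for $N=\infty$.

*Step 3: removing high frequencies when $N<\infty$.* Let $\Lambda=C_*\mu_N$, with an absolute constant $C_*\ge30\pi$ to be chosen. Then $\Lambda\ge3\pi m$. By (11), (12) and $\bar M_{N+2}\le\mu_N^N$,

$$0<\tau:=\sum_{k_j>\Lambda}b_jk_j^2\le\Lambda^{-N}\sum_jb_jk_j^{N+2}\le(C/C_*)^N .$$

On the other hand, (12) gives $b_j\ge C^{-N}$ for $j<3m$. Choose $C_*$ so that

$$\tau\le\beta/2,\qquad12\tau\le b_j/2\quad(j<3m).\tag{13}$$

For $k_j>\Lambda$, write $k_j=k_j'+2\pi mn_j$, where $|k_j'|\le\pi m$ and $n_j$ is an integer with $1\le n_j\le k_j$. With $y=1-x$, define

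$$\tilde e_j(x)=(1-n_j)\cos k_j'y+n_j\cos\big((k_j'+2\pi m)y\big).$$

This is a linear combination of $e_0,\dots,e_{3m-1}$. For $|z|=1$ and integers $l\ge1$, we have $|z^l-1-l(z-1)|\le l^2|z-1|^2/2$. Taking $z=e^{2\pi\mathrm imy}$, multiplying by $e^{\mathrm ik_j'y}$ and taking real parts gives

$$|\tilde e_j(x)-e_j(x)|\le2k_j^2\sin^2(\pi mx).\tag{14}$$

Define new coefficients by

$$\sum_{k_j\le\Lambda}\tilde b_je_j=\sum_{k_j\le\Lambda}b_je_j+\sum_{k_j>\Lambda}b_j\tilde e_j+10\tau\,e_0\sin^2(\pi mx).$$

The function $e_0\sin^2(\pi mx)$ is also a combination of $e_0,\dots,e_{3m-1}$, with coefficients of absolute sum $1$. Among the retained coefficients, only those with $j<3m$ change, each by at most $12\tau$. Thus $b_j/2\le\tilde b_j\le3b_j/2$ by (13). Evaluation at $x=1$ shows that $\sum_j\tilde b_j=1-\beta$.

For $r\le N$, the moment bound in (10) follows from (11) and (12). For $r>N$, use $k_j^r\le(C_*\mu_N)^{r-N}k_j^N$ and $\mu_N^{r-N}M_N\le M_r$.

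Let $\tilde u$ be the function associated with $\tilde b$. By (14), $\tilde u=u$ at all nodes, and

$$\tilde u(x)-u(x)\ge\tau x\sin^2(\pi mx)\,\big(10\sin(\pi x/2)-2\big).$$

The right side is at least $0.3\tau\sin^2(\pi mx)$ on $[0.3,1]$. On $[0,0.3]$ it is at least $-0.6\tau\ge-\beta/2$. So $\tilde b$ has all the required properties. ∎

### D. Proof of Theorem 2

*Step 1: the prior and a family of noises.* If $N<\infty$, let $Q$ be uniform on the nodes in $I$ and their negatives. If $N=\infty$, let $Q$ have density $\frac12[\theta(x-\frac12)+\theta(x+\frac12)]$. For $0<\varepsilon<\beta/2$, set

$$P=(1-\varepsilon)\,\mathrm{Unif}\{-1,1\}+\varepsilon Q,\qquad a^2=\frac{1-\beta}{1-\varepsilon}<1 .$$

The weights will be adjusted within the compact convex set

$$\mathcal K=\Big\{h\in\ell^1(\mathcal J):\ |h_j|\le b_j/2,\ \sum_jh_j=0\Big\}.$$

Apply Lemma 5 to the following two families of components, listed in a single sequence.

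- The *main components* have frequencies $k_j$, $j\in\mathcal J$, and weights $p_j=(b_j+h_j)/(1-\beta)$ with $h\in\mathcal K$. These weights sum to $1$. If $N<\infty$, take tolerances $\eta_j=\varepsilon$. If $N=\infty$, take $\eta_j>0$ with $\eta_j(2k_j+2)^r\le\varepsilon\bar M_r$ for all $r$. This is possible because $\nu_r\to\infty$.
- The *auxiliary components* have frequencies forming a dense sequence in $(0,1)$. The $i$-th one, $i\ge1$, has fixed weight $\varepsilon2^{-i}$ and tolerance $2^{-i}$. They are needed only for uniqueness.

The resulting scales $T_i$ do not depend on $h$. The noise density is $\varphi=\varphi_p/(1+\varepsilon)$. It is even, positive and entire. By (5) and (10),

$$\|\varphi^{(r)}\|_1\le C_1^rM_r\qquad(r\ge1),\tag{15}$$

where $C_1$ depends at most on $A$.

*Step 2: the error in the risk.* The even function

$$G_h(x)=\int(x-\delta_p(y))^2\varphi_p(y-x)\,dy$$

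equals $(1+\varepsilon)g_P(x)$. Define $H_h$ on $[0,1]$ by

$$G_h(1)-G_h(x)=u(x)+x\sum_jh_je_j(x)-H_h(x).\tag{16}$$

In particular, $H_h(1)=0$. Put

$$q_j=\Big|\int\cos k_jx\,dQ\Big|+\Big|\int x\sin k_jx\,dQ\Big| .$$

At frequency $k_j$, the quantities in Lemma 4 satisfy $|\alpha|+|\gamma-(-1)^j(1-\varepsilon)|=\varepsilon q_j$. Since $a^2(1-\varepsilon)=1-\beta$, Lemmas 4 and 5 give

$$G_h(x)=\mathrm{const}+x^2-x\sum_j(b_j+h_j)e_j(x)+E_h(x).$$

Here $E_h$ is the sum of three terms:

- $\sum_jp_j(\lambda_j'\cos k_jx+\lambda_j''x\sin k_jx)$, where $|\lambda_j'|+|\lambda_j''|\le C\varepsilon q_j$;
- $\sum_jp_j\Delta_j(x)$, summed over the main components;
- the whole contribution of the auxiliary components, whose $r$-th derivative is at most $C\varepsilon4^r$ on $[-1,1]$ by (5).

Comparison with (16) shows that $H_h=E_h-E_h(1)$.

If $N<\infty$, there are finitely many main components. Hence, uniformly in $h$,

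$$\|H_h\|_{C^2[0,1]}=O(\varepsilon).\tag{17}$$

Here and below, $O(\varepsilon)$ allows a constant depending on $N$ and $\mu$.

If $N=\infty$, integration by parts and (9) give $q_jk_j^r\le C^{r+1}\bar M_r$. Therefore

$$\sup_{[0,1]}|H_h^{(r)}|\le\varepsilon C^{r+1}\bar M_r\qquad(r\ge0).\tag{18}$$

The only property of the main weights used here is that they are positive and sum to $1$. In particular, the constant in (18) does not depend on $A$.

*Step 3: cancelling the error.* We construct a linear map $H\mapsto\mathcal LH$ such that $\mathcal LH_h\in\mathcal K$ for small $\varepsilon$, and we bound the residual

$$\mathcal R_h(x)=x\sum_j(\mathcal LH_h)_je_j(x)-H_h(x).$$

Suppose first that $N=\infty$. The function $\chi=\theta*1_{[0.2,0.8]}$ equals $1$ on $I'$ and is supported in $[0.19,0.81]$. Let $\mathcal LH$ be the sequence of coefficients of $\chi(x)H(x)/x$ in the basis $(e_j)$. By (8), (9), (18) and Leibniz's rule, there is an absolute constant $A\ge2$ with

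$$\sup\big|(\chi H_h/x)^{(r)}\big|\le\varepsilon A^{r+1}\bar M_r\qquad(r\ge0).$$

None of these estimates involves $w_j$, so we may use this $A$ to define $w_j$. Integrating by parts $r$ times and minimizing over $r$ gives

$$|(\mathcal LH_h)_j|\le2\varepsilon Aw_j\le4\varepsilon A^5b_j .$$

The series converges uniformly, and its value at $x=1$ is $\sum_j(\mathcal LH_h)_j=0$. So $\mathcal LH_h\in\mathcal K$ for small $\varepsilon$. Since $\mathcal R_h=-(1-\chi)H_h$ and $H_h(1)=0$,

$$\mathcal R_h=0\ \text{ on }I',\qquad|\mathcal R_h(x)|\le O(\varepsilon)(1-x)\ \text{ on }[0,1].\tag{19}$$

Now suppose that $N<\infty$. Let $\mathcal LH$ be supported on $0\le j\le8N+2$ and determined by two requirements: its entries sum to zero, and the residual and its derivative vanish at the $4N+1$ nodes in $I'$.

These conditions have a unique solution. Indeed, with $t=\pi(1-x)/2$, the function $e_j$ is $\cos t$ times a polynomial of degree exactly $j$ in $\cos^2t$. The conditions thus form a Hermite interpolation problem in $\cos^2t$ with $8N+3$ data.

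By (17), $\mathcal LH_h=O(\varepsilon)$, so $\mathcal LH_h\in\mathcal K$ for small $\varepsilon$. The residual has $C^2$ norm $O(\varepsilon)$ and vanishes at $1$. It has double zeros at the nodes of $I'$, which include the endpoints of $I'$. Hence

$$|\mathcal R_h(x)|\le O(\varepsilon)\sin^2(\pi mx)\ \text{ on }I',\qquad|\mathcal R_h(x)|\le O(\varepsilon)(1-x)\ \text{ on }[0,1].\tag{20}$$

In either case, fix $\varepsilon$ so small that, for every $h\in\mathcal K$, we have $\mathcal LH_h\in\mathcal K$ and $u+\mathcal R_h\ge0$ on $[0,1]$. Lemma 6 and (19) or (20) allow this.

For each $y$, the value $\delta_p(y)$ is continuous in $h$ and bounded by $1$. By (5), (10) and dominated convergence, $H_h(x)$ and $H_h'(x)$ are continuous in $h$. So is each coordinate of $\mathcal LH_h$. On $\mathcal K$, coordinatewise convergence implies $\ell^1$ convergence. Thus $h\mapsto\mathcal LH_h$ is a continuous self-map of a compact convex set, and it has a fixed point by Schauder's theorem.

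At this fixed point, (16) becomes

$$G_h(1)-G_h(x)=u(x)+\mathcal R_h(x)\ge0\qquad(0\le x\le1).$$

Equality holds at $x=1$ and on $\mathcal E(Q)\cap[0,1]$. Since $G_h$ is even, $P$ satisfies part 1) of Lemma 1 on $[-1,1]$.

*Step 4: products and uniqueness.* For the noise $\varphi^{\otimes n}$ and the prior $P_1=P^{\otimes n}$, the Bayes estimator acts coordinatewise and the risk is $\sum_lg_P(x_l)$. By Lemma 1, $P_1$ is least favorable on $[-1,1]^n$.

Let $P_2$ be any least favorable prior on this cube. By the same lemma, its Bayes estimator agrees almost surely with that of $P_1$. The noise density is positive and continuous, so the two estimators agree everywhere.

Fix $\boldsymbol\kappa\in(0,1)^n$ and $\mathbf t\in\mathbb R^n$. In coordinate $l$, take a sequence of auxiliary components whose frequencies tend to $\kappa_l$ and whose tolerances tend to zero. For a component with frequency $\kappa$ and scale $T$, choose $y_l\in[T,2T]$ with $\kappa y_l\equiv t_l\pmod{2\pi}$. By (6), the normalized likelihoods converge uniformly on the cube to

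$$\Pi(\mathbf x)=\prod_{l=1}^n\big(1+a\cos(t_l-\kappa_lx_l)\big).$$

Equality of the estimators therefore gives

$$\int\mathbf x\,\Pi\,dP_1\int\Pi\,dP_2=\int\mathbf x\,\Pi\,dP_2\int\Pi\,dP_1 .$$

Both sides are trigonometric polynomials in $\mathbf t$. Comparing the coefficients of $e^{2\mathrm i(t_1+\dots+t_n)}$ shows that the Fourier transforms satisfy $\hat P_2\nabla\hat P_1=\hat P_1\nabla\hat P_2$ on $(0,1)^n$. Near the origin within this set, their ratio is constant, and by continuity it equals $1$. Both transforms are entire, so $P_1=P_2$.

*Step 5: scaling.* The constant $C_1$ in (15) is now absolute. Set $c_0=1/C_1$. Under the hypothesis of the theorem, the sequence $(c_0R/n)\mu$ satisfies (7). Apply the construction to this sequence. The multinomial formula gives

$$\|\partial_{\mathbf v}^r\varphi^{\otimes n}\|_1\le(\sqrt n\,C_1)^r(c_0R/n)^rM_r=(R/\sqrt n)^rM_r\qquad(\|\mathbf v\|=1).$$

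Dilate the input and the noise by $R/\sqrt n$. The noise becomes $\mu$-smooth, and the input set becomes the required cube. ∎

*Remark:* In the case $N=\infty$, the risk function is constant on an open set and tends to infinity with $\|\mathbf x\|$. It is therefore not real-analytic on $\mathbb R^n$, although the noise density is positive and entire. Hence [1, Lemma 2], which asserts analyticity of the risk for every positive analytic noise density, needs a further hypothesis. A sufficient one is $\|\partial_{\mathbf v}^k\varphi\|_1\le B^kk!$ for some $B$.

## V. The Smoothness Threshold

Let $K_n(\mu,R)$ be the supremum of $\#(\mathcal E(P)\cap L)$ over all channels that are $\mu$-smooth on $\mathbb R^n$, all compact $\mathsf S\subset\mathcal B(R)$, all least favorable priors $P$ and all lines $L$. For $n=1$, it is the worst-case size of the support.

**Theorem 3.** (Growth Rate and Threshold.) *For every weight sequence $\mu$, every $n\ge1$ and every $R\ge1/\mu_1$,*

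$$D(c_0R/n)\le K_n(\mu,R)\le D(35R).\tag{21}$$

*Moreover, for each $n$ the following statements are equivalent.*

1) *$\sum_k1/\mu_k=\infty$.*
2) *For every channel that is $\mu$-smooth on $\mathbb R^n$ and every compact $\mathsf S$, every least favorable prior has a support of finite $\mathcal H^{n-1}$ measure.*
3) *For every positive $\mu$-smooth noise density and every cube, some least favorable prior has nowhere dense support.*

*Proof:* The upper bound in (21) is (4a). For the lower bound, apply Theorem 2 with $N=D(c_0R/n)$ if this number is nonzero, and take a line through a support point parallel to a coordinate axis.

Theorem 1 shows that 1) implies 2).

For a $\mu$-smooth channel, the MMSE is an infimum of weakly continuous functionals of the prior, so a least favorable prior exists on every compact set. A closed set of finite $\mathcal H^{n-1}$ measure is nowhere dense. Thus 2) implies 3).

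If 1) fails, Theorem 2 applies with $N=\infty$ for large $R$. The support of the unique least favorable prior then has interior points, so 3) fails. ∎

For fixed $n$ and $R\to\infty$, (21) gives the following rates.

| $\mu_k$ | $K_n(\mu,R)$ |
|---|---|
| $k^s$, $0\le s<1$ | $\Theta(R^{1/(1-s)})$ |
| $k$ | $\exp(\Theta(R))$ |
| $k\log(k+1)$ | $\exp(\exp(\Theta(R)))$ |
| $k^s$, $s>1$ | infinite for all large $R$ |

The priors in Theorem 2 have a singular part even when $N=\infty$. The last result shows that this cannot be avoided.

**Proposition 2.** *Suppose that the additive noise has a positive $C^2$ density whose derivatives of order at most two are integrable. Then no least favorable prior on a compact set is absolutely continuous.*

*Proof:* Suppose that $P$ is least favorable and absolutely continuous. The functions $g_P$ and $\delta_P$ are $C^2$. The gradient and Hessian of $g_P$ vanish Lebesgue-almost everywhere on each of its level sets. By Lemma 1, they vanish $P$-almost everywhere.

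The Pythagorean identity for the estimator $\delta_P(\mathbf Y+\mathbf t)-\mathbf t$ now gives

$$\mathbb E\|\delta_P(\mathbf Y+\mathbf t)-\mathbf t-\delta_P(\mathbf Y)\|^2=\int g_P(\mathbf x+\mathbf t)\,dP(\mathbf x)-\mathrm{mmse}(P)=o(\|\mathbf t\|^2).$$

By Fatou's lemma and positivity of the output density, the Jacobian matrix of $\delta_P$ is the identity everywhere. This is impossible because $\delta_P$ is bounded. ∎

## VI. Conclusion

For channels on $\mathbb R^n$ with the $L^1$ derivative bounds considered here, quasi-analyticity of the class is exactly what forces least favorable priors on compact sets to have small support. Within each class, the worst-case number of collinear support points lies between $D(c_0R/n)$ and $D(35R)$ for $R\ge1/\mu_1$.

The lower bound uses heavy-tailed, oscillating noises that depend on $\mu$ and $R$. It gives no lower bound for a prescribed noise such as the Gaussian. We have not determined whether the threshold changes under a shape condition such as log-concavity, or whether (4b) has the best possible growth in $R$ when $n\ge2$.
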